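# Degree and Depth Add in the Variance of Stochastic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic graph neural network (SGNN) runs its graph convolutions over links that fail at random. The available bounds on its output variance are first-order expansions whose constant contains the product of the number of edges, the filter order and the depth. We determine the worst-case variance up to a universal constant, for every link probability, depth, width and filter order, when the generalized frequency response is bounded and Lipschitz on a symmetric frequency box. For the adjacency shift, the maximum degree and the depth add instead of multiplying, and the depth term saturates. The spectral norm of the output covariance has no degree term at all. The key step is an inequality for the diagonal of the Green's function of an arbitrary graph. We also obtain bounds for link failures that are positively dependent in space and time, and exponential tail bounds for independent failures.

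**Index Terms.** Graph neural networks, graph filters, random link failures, variance analysis, concentration.

## I. Introduction

Graph neural networks (GNNs) can be executed through exchanges between neighboring nodes, which makes them suitable for sensor networks and robot swarms. The links of such networks are unreliable. Each exchange then takes place over a random subgraph, and one needs to know how far a single execution may fall from the average one.

The variance of graph filters under random edge sampling was studied in [3], and the stability of GNNs to deterministic perturbations in [4]. For random link losses, [5] and [6] bound the mean-square distance to the nominal output to first order, with constants proportional to the number of nodes. The work in [7] treats random edge errors through the norm of the shift perturbation, while [8] averages over the input signal.

Gao, Isufi and Ribeiro [1] introduced the SGNN. Their Theorem 1 considers $M$ edges, each present with probability $p=1-q$, and $L$ layers with $F$ features and filters of order $K$. It states that
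$$
\operatorname{var}[\Phi]\le 2\alpha\,pq\,MKC_g^2C_U^{2L-2}F^{2L-3}\sum_{\ell=1}^L C_\sigma^{2\ell-2}\,\|x\|^2+O(p^2q^2).\tag{1}
$$
Here $\alpha\in\{1,2\}$, $C_U$ bounds the frequency response, and $C_g$ and $C_\sigma$ are Lipschitz constants of the filters and the nonlinearity. The closest later result is Theorem 1 of Gao and Isufi [2]. It bounds the generalized frequency response by one and allows edge additions, but keeps the form (1).

Let $d$ be the maximum degree and $\rho$ the spectral radius. A single layer of unit gain can produce a variance of $pq\,d\|x\|^2/\rho^2$. Summing the worst cases of the layers therefore cannot do better than the product $dL$. We show that these worst cases cannot occur together. For example, for the adjacency shift with $F=1$, unit gain and $1\le\rho C_g\le\sqrt K$, the worst-case variance has exact order
$$
pq\left(\frac{d}{\rho^2}+\min\Big\{LC_g^2,\ \frac1{q\rho^2}\Big\}\right)\|x\|^2 .\tag{2}
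$$
As in [2], gain is measured by the generalized frequency response. Remark 1 shows that (2) is false if it is measured by $C_U$. Our contributions are the following.

(i) *Variance analysis (Section III):* We prove a variance bound with no remainder, in which degree and depth add, and a bound on the covariance matrix with no degree term [Theorem 1]. Both extend to positively dependent failures. The additivity comes from an estimate for chains of shifts on arbitrary graphs [Proposition 2].

(ii) *Tightness analysis (Section IV-A):* For independent failures, we give lower bounds that match in all parameters simultaneously [Theorem 2].

(iii) *Concentration analysis (Section IV-B):* We replace the Markov-type deviation bound of [2, Prop. 1] by Bernstein-type bounds [Theorem 3].

Several tools are borrowed. Networks with absolute-valued weights give Lipschitz bounds in [11], and normalized path weights are used in [12]. The covariance comparison is Newman's argument [10]. The maximal inequality is due to Stein [13], and we follow Rota's proof [14]. Hitting probabilities and Dirichlet energies are used as in [15]. Section V concludes, and the appendices contain the proofs.

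## II. Random Link Failure Model

Let $\mathcal G$ be an undirected, unweighted simple graph with $M\ge1$ edges, adjacency matrix $A$ and maximum degree $d$. Absolute values and inequalities of vectors and matrices are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\delta_i$ is the $i$th coordinate vector.

The shift operator is $S=\sum_eS_e$. For $e=\{i,j\}$, we have $S_e=\delta_i\delta_j^\top+\delta_j\delta_i^\top$ for the adjacency shift and $S_e=(\delta_i-\delta_j)(\delta_i-\delta_j)^\top$ for the Laplacian. Set $E_e=|S_e|$, fix $\rho\ge\|\sum_eE_e\|$, and put
$$T=\rho^{-1}\sum_eE_e .$$
Then $T\ge0$ and $\|T\|\le1$, and the shift operator of every subgraph has its spectrum in $\Lambda=[-\rho,\rho]$.

We call each use of the network a *slot*. Slot $t$ applies $S_t=\sum_eb_{e,t}S_e$, where $b_{e,t}\in\{0,1\}$ is the state of link $e$. The vector $b$ collects all link states.

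**Definition 1.** In the *random edge sampling* model RES$(\mathcal G,p)$ of [3], the $b_{e,t}$ are independent with mean $p=1-q\in(0,1)$. More generally, $b$ is *associated* if $\operatorname{cov}[f(b),g(b)]\ge0$ for all coordinatewise nondecreasing $f$ and $g$. We write $\nu=\|\operatorname{Cov}[b]\|$, so that $\nu=pq$ under RES.

Nondecreasing functions of independent variables are associated [9]. This covers unequal link probabilities, static failures and node outages. It also covers independent links that each follow a stationary two-state Markov chain with mean $p$ and one-step correlation $\vartheta\in[0,1)$. Such a chain can be written as $b_{t+1}=\max\{b_t\zeta_t,\zeta_t'\}$ with independent Bernoulli variables $\zeta_t,\zeta_t'$, and in this case $\nu\le pq(1+\vartheta)/(1-\vartheta)$.

### A. Stochastic Graph Neural Network

A stochastic graph filter occupies $K$ slots. If their shifts are $S_1,\dots,S_K$, the filter is $H=\sum_{k=0}^Kh_kS_k\cdots S_1$. The SGNN of [1] is
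$$
x_0^1=x,\qquad x_\ell^f=\sigma\Big(\sum_gH_\ell^{fg}x_{\ell-1}^g\Big),\qquad \Phi=x_L^1 .
$$
It has one input feature, one output feature and $F$ features in each hidden layer, with $F=1$ if $L=1$. Layer $\ell$ thus has $n_\ell$ filters, where $n_\ell=F$ for $\ell\in\{1,L\}$ and $n_\ell=F^2$ otherwise. Every filter has its own slots. We number slots layer by layer, and within a filter in order of application.

## III. Variance Analysis

We study the covariance matrix $\operatorname{Cov}[\Phi]$. Its trace is the variance $\operatorname{var}[\Phi]$ in (1). Its spectral norm is the largest variance of a readout $w^\top\Phi$ with $\|w\|=1$.

### A. Generalized Filter Frequency Response

The generalized frequency response of [1] is $h(\boldsymbol\lambda)=\sum_{k=0}^Kh_k\lambda_1\cdots\lambda_k$. The frequency domain is left unspecified in [1], [2], and we take it to be $\Lambda^K$. The constants below are positive.

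**Assumption 1.** Every filter satisfies $|h(\boldsymbol\lambda)|\le C_H$ on $\Lambda^K$.

**Assumption 2.** Every filter satisfies $|h(\boldsymbol\lambda)-h(\boldsymbol\lambda')|\le C_g\|\boldsymbol\lambda-\boldsymbol\lambda'\|$ on $\Lambda^K$.

**Assumption 3.** The pointwise nonlinearity $\sigma$ is $C_\sigma$-Lipschitz, and $\sigma(0)=0$.

These are the hypotheses of [2, Thm. 1], where $C_H=1$, without the requirement that $\sigma$ be variance non-increasing.

**Lemma 1.** *Assumptions 1 and 2 are respectively equivalent to*
$$
\sum_{k=0}^K|h_k|\rho^k\le C_H,\qquad \sum_{r=1}^K\Big(\sum_{k=r}^K|h_k|\rho^k\Big)^2\le\rho^2C_g^2 .
$$

*Proof.* The left sides bound $|h|$ and $\rho^2\|\nabla h\|^2$ on $\Lambda^K$. Both are attained by choosing $\lambda_k=\pm\rho$ successively so that all nonzero terms $h_k\lambda_1\cdots\lambda_k$ have the same sign. ∎

In [1], only the diagonal $|h(\lambda,\dots,\lambda)|$ is bounded, by $C_U$. On our domain, Lemma 1 shows that the hypotheses of [1] imply Assumption 1 with $C_H=C_U+\rho C_g$. One can take $C_H=C_U$ if $K=1$, or if the coefficients have constant or alternating signs.

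### B. Reduction to Chains of Shifts

Let $\Psi$ be the output of the *majorant network*. It has coefficients $|h_k|$, shifts $\sum_eb_{e,t}E_e$, input $|x|$ and the linear activation $y\mapsto C_\sigma y$.

**Proposition 1.** *Under Assumption 3, all link states $b\le b'$ satisfy*
$$|\Phi(b')-\Phi(b)|\le\Psi(b')-\Psi(b).\tag{3}$$
*If $b$ is associated, then $|\operatorname{Cov}[\Phi]|\le\operatorname{Cov}[\Psi]$.*

*Proof.* See Appendix A.

The majorant is a mixture of products of shifts. The next result bounds the total effect of the links on one such product.

**Proposition 2.** *Consider the adjacency shift, a signal $x\ge0$ and an integer $n\ge1$. Let*
$$X_a=\sum_e\big\|T^aE_eT^{n-1-a}x\big\|^2,\qquad a=0,\dots,n-1 .$$
*There is a universal constant $C_0\ge1$ such that, for all weights $c_a\in[0,\mu]$,*
$$\sum_ac_aX_a\le C_0\Big(\mu d+\sum_ac_a\Big)\|x\|^2 .\tag{4}$$

*Proof.* See Appendix B.

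For $n=1$, the single term $X_0$ can already equal $d\|x\|^2$. Proposition 2 says that all $n$ terms together are only $O(d+n)\|x\|^2$. It requires no regularity, expansion or spectral gap.

### C. Variance of the SGNN

Define the network gain and the normalized filter constants by
$$
\Gamma=(C_\sigma C_H)^LF^{L-1},\qquad \gamma=\min\{\rho C_g/C_H,\sqrt K\},\qquad\beta=\min\{\gamma,1\}.
$$
For $\varepsilon\in[0,1]$, with $1/0=\infty$, define
$$
\eta(\varepsilon)=\frac1F\min\Big\{\gamma^2,\frac1\varepsilon\Big\}+\frac1{F^2}\min\Big\{L\gamma^2,\frac\beta\varepsilon\Big\}.\tag{5}
$$

**Theorem 1.** *Consider an SGNN satisfying Assumptions 1–3 with associated link states. Set $\varepsilon=q$ under RES$(\mathcal G,p)$, and $\varepsilon=0$ otherwise. There is a universal constant $C$ such that, for the adjacency shift and every input $x$,*
$$
\operatorname{var}[\Phi]\le C\nu\,\frac{d\,\eta(1)+\eta(\varepsilon)}{\rho^2}\,\Gamma^2\|x\|^2,\tag{6}
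$$
$$
\|\operatorname{Cov}[\Phi]\|\le4\nu\,\frac{\eta(\varepsilon)}{\rho^2}\,\Gamma^2\|x\|^2 .\tag{7}
$$
*For the Laplacian shift,*
$$
\|\operatorname{Cov}[\Phi]\|\le\operatorname{var}[\Phi]\le4\nu\,\frac{\eta(\varepsilon)}{\rho}\,\Gamma^2\|x\|^2 .\tag{8}
$$

*Proof.* See Appendix C.

The *graph* enters only through $d$ and $\rho$. The degree multiplies $\eta(1)$, which is at most $2/F$ at every depth. Apart from the gain, the *filter* enters only through $\gamma$. The *depth* increases $\eta(q)$ linearly until it saturates, and $\eta(q)\le2/(Fq)$ always holds. For the adjacency shift under RES, this gives
$$
\operatorname{var}[\Phi]\le \frac{2Cp\,(qd+1)}{F\rho^2}\,\Gamma^2\|x\|^2,\qquad
\|\operatorname{Cov}[\Phi]\|\le\frac{8p}{F\rho^2}\,\Gamma^2\|x\|^2,\tag{9}
$$
whatever $L$, $K$ and $C_g$ are.

We have not optimized $C$. For small networks one may use the elementary bound $\operatorname{var}[\Phi]\le\nu dL\gamma^2\Gamma^2\|x\|^2/(F\rho^2)$, which the proof gives for the adjacency shift along the way. Under RES with $C_H=C_U$ and $C_\sigma\le1$, this is below the leading term of (1) by a factor of at least $2MK/d$.

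**Remark 1.** The constant $C_H$ in $\Gamma$ cannot be replaced by $C_U$. On the star with $d$ leaves and $\rho=\sqrt d$, there is an SGNN with $F=1$, $K=4$, $C_U=C_\sigma=1$ and $\rho C_g\le2$ whose variance at a unit input is at least $p^7qL(d-1)/(32\rho^2)$. Both additivity and saturation then fail. The example is in Appendix D.

## IV. Tightness and Concentration Analysis

### A. Matching Lower Bounds

Fix a graph, $\rho$, $p$, $L$, $F$, $K$ and the constants of Assumptions 1–3. Let $V_1$ and $V_2$ be the suprema of $\operatorname{var}[\Phi]$ and $\|\operatorname{Cov}[\Phi]\|$ under RES$(\mathcal G,p)$, over all admissible SGNNs and unit inputs.

**Theorem 2.** *Let $1\le m\le d$ be integers. For the adjacency shift of the complete bipartite graph with parts of sizes $m$ and $d$, and $\rho=\sqrt{md}$,*
$$
V_1\ge\frac{pq}{128}\,\frac{d\,\eta(1)+\eta(q)}{\rho^2}\,\Gamma^2,\qquad V_2\ge\frac{pq}{64}\,\frac{\eta(q)}{\rho^2}\,\Gamma^2 .
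$$
*For the Laplacian of the star with $d$ leaves, and $\rho=d+1$,*
$$V_1\ge V_2\ge \frac{pq}{64}\,\frac{\eta(q)}{\rho}\,\Gamma^2 .$$

*Proof.* See Appendix D.

Every graph has $\sqrt d\le\|A\|\le d$, and the values $\sqrt{md}$ cover this range to within a factor $\sqrt2$. Under RES, none of (6)–(8) can therefore be improved by more than a universal constant as a bound over graphs with these parameters. The theorem also separates the two shifts. On the star, the Laplacian variance has order $pq\,d\,\eta(q)\Gamma^2/\rho^2$, so there degree and depth do multiply.

### B. Deviation of a Single Realization

**Theorem 3.** *Consider Theorem 1 under RES$(\mathcal G,p)$, with $x\ne0$, and let $R=2\Gamma\|x\|/(F\rho)$. Let $V$ be the right side of (6) or (8), according to the shift. Then, for all $r>0$,*
$$
\Pr\big[\|\Phi-\mathbb E\Phi\|\ge r\big]\le2\exp\Big(-\frac{r^2}{2V+2Rr/3}\Big).
$$
*For the adjacency shift and $\|w\|=1$, the same bound holds for $|w^\top(\Phi-\mathbb E\Phi)|$, with $V$ the right side of (7).*

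*Proof.* See Appendix E.

For the adjacency shift, combining this with (9) shows that the output of a given node is within $O\big(\Gamma\|x\|\log(2/\delta)/(\rho\sqrt F)\big)$ of its mean with probability at least $1-\delta$. This holds at every depth, filter order and link probability.

## V. Conclusions

We found the order of the worst-case variance of an SGNN whose generalized frequency response is bounded and Lipschitz on a symmetric box. For the adjacency shift, the degree is paid once rather than once per layer, and linear readouts do not pay it at all. Under independent failures, the variance relative to the squared gain stays bounded in depth, and the tails are exponential. Positively dependent failures enter through the norm of the link covariance. We have not determined whether, or at what depth, their contribution saturates.

## Appendix A. Proof of Proposition 1

Say that a vector function $Y(b)$ *majorizes* $y(b)$ if $|y(b)|\le Y(b)$ for all $b$, and $|y(b')-y(b)|\le Y(b')-Y(b)$ for all $b\le b'$. The constant $|x|$ majorizes $x$.

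Majorization is preserved by sums, by $(y,Y)\mapsto(hy,|h|Y)$ for a scalar $h$, and by $(y,Y)\mapsto(\sigma(y),C_\sigma Y)$. It is also preserved by a shift. Indeed, with $\bar S_t(b)=\sum_eb_{e,t}E_e$, we have $|S_ty|\le\bar S_tY$ and
$$
\begin{aligned}
|S_t(b')y(b')-S_t(b)y(b)|&\le\big(\bar S_t(b')-\bar S_t(b)\big)Y(b')+\bar S_t(b)\big(Y(b')-Y(b)\big)\\
&=\bar S_t(b')Y(b')-\bar S_t(b)Y(b).
\end{aligned}
$$
Induction over the operations of the network proves (3).

By (3), the functions $\Psi_i\pm\Phi_i$ are nondecreasing. Association gives
$$\operatorname{cov}[\Psi_i+\Phi_i,\Psi_j-\Phi_j]\ge0,\qquad\operatorname{cov}[\Psi_i-\Phi_i,\Psi_j+\Phi_j]\ge0 .$$
Adding these yields $\operatorname{cov}[\Phi_i,\Phi_j]\le\operatorname{cov}[\Psi_i,\Psi_j]$. Replacing $\Phi_j$ by $-\Phi_j$ gives the other sign. This last argument used only (3). ∎

## Appendix B. Proof of Proposition 2

We need two lemmas. The first is the main technical step.

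**Lemma 2.** *Let $\kappa>0$ satisfy $\kappa\|A\|<1$, and let $G=(I-\kappa A)^{-1}$. If $\varphi\ge0$ and $\kappa A\varphi\le\varphi$, then*
$$\sum_{i,j}A_{ij}G_{ii}\varphi_j^2\le76\,d\,\|\varphi\|^2+8\,\varphi^\top G\varphi .\tag{10}$$

*Proof.* Adding a small multiple of $G\mathbf 1$ to $\varphi$ and passing to the limit, we may assume $\varphi>0$. Put $c_{kl}=\kappa A_{kl}\varphi_k\varphi_l$, so that $\sum_lc_{kl}\le\varphi_k^2$.

Consider the Markov chain that moves from $k$ to $l$ with probability $c_{kl}/\varphi_k^2$ and is killed with the remaining probability. Its expected number of visits to $i$ from $k$ is $G_{ki}\varphi_i/\varphi_k$. The probability that it ever visits $i$ from $k$ is therefore
$$v_i(k)=\frac{G_{ki}\varphi_i}{G_{ii}\varphi_k}\in[0,1].$$
Let $R_i=G_{ii}/\varphi_i^2$. We use four facts:
$$v_i(j)\ge v_l(j)\,v_i(l),\qquad R_iv_i(l)=R_lv_l(i),\tag{11}$$
$$\sum_kc_{ik}v_i(k)=\varphi_i^2\Big(1-\frac1{G_{ii}}\Big),\qquad\sum_{\{k,l\}}c_{kl}\big(v_i(k)-v_i(l)\big)^2\le\frac1{R_i}.\tag{12}$$
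The first is the strong Markov property, the second is the symmetry of $G$, and the third follows from $G=I+\kappa AG$. For the fourth, let $f_k=\varphi_kv_i(k)$, that is, $f=(\varphi_i/G_{ii})G\delta_i$. Then
$$\frac1{R_i}=f^\top(I-\kappa A)f=\sum_{\{k,l\}}c_{kl}\big(v_i(k)-v_i(l)\big)^2+\sum_kv_i(k)^2\Big(\varphi_k^2-\sum_lc_{kl}\Big),$$
and the last sum is nonnegative. In particular,
$$\sum_{\{k,l\}:\ |v_i(k)-v_i(l)|\ge1/4}c_{kl}\le\frac{16}{R_i}.\tag{13}$$

**Reduction.** The terms of (10) with $G_{ii}\le8$ sum to at most $8d\|\varphi\|^2$. If $v_i(j)>1/8$, then $G_{ii}\varphi_j^2\le8\varphi_iG_{ij}\varphi_j$, so these terms sum to at most $8\varphi^\top G\varphi$. It remains to bound
$$\Xi=\sum_{i\in U}\sum_{j\in N^-(i)}G_{ii}\varphi_j^2,$$
where $U=\{i:G_{ii}>8\}$ and $N^-(i)=\{j\sim i:v_i(j)\le1/8\}$.

For $i\in U$ and $j\in N^-(i)$, set $a_{ij}=R_ic_{ij}$ and $w_i=\sum_{j\in N^-(i)}a_{ij}^2$. Let $W=\sum_{i\in U}w_i\varphi_i^2$. Since $v_i(i)=1$, (12) gives $\sum_ja_{ij}\le(8/7)^2\le2$. Hence
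$$w_i\le2\sum_{j\in N^-(i)}a_{ij}\le4 .\tag{14}$$
As $G_{ii}\varphi_j^2=\kappa^{-1}a_{ij}\varphi_i\varphi_j$, the Cauchy–Schwarz inequality gives
$$\Xi\le\kappa^{-1}\sqrt{dW}\,\|\varphi\| .\tag{15}$$

**Charging to neighbors.** For $l\in U$, let $N^+(l)=\{k\sim l:v_l(k)\ge3/4\}$. By (12),
$$\tfrac78\varphi_l^2\le\sum_kc_{kl}v_l(k)\le\tfrac34\varphi_l^2+\tfrac14\sum_{k\in N^+(l)}c_{kl}.$$
Thus $\sum_{k\in N^+(l)}c_{kl}\ge\varphi_l^2/2$. Give each pair $(k,l)$ with $l\in U$ and $k\in N^+(l)$ the *mass* $w_lc_{kl}$. The total mass is at least $W/2$.

**Overlap.** Define the *load* of such a pair by
$$Z(k,l)=\sum_{i\in U:\ k\in N^+(i),\ R_i\ge R_l}w_i .$$
The sum of mass times load is the sum of $w_iw_lc_{kl}$ over all triples with $i,l\in U$, $k\in N^+(i)\cap N^+(l)$ and $R_i\ge R_l$. We split these triples into two groups.

First suppose $v_i(l)\le1/2$. Since $v_i(k)\ge3/4$, (13) shows that, for fixed $i$, the $c_{kl}$ sum to at most $16/R_i\le2\varphi_i^2$. Using $w_l\le4$, this group contributes at most $8W$.

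Now suppose $v_i(l)>1/2$. By (11) and $R_i\ge R_l$, we have
$$v_l(i)>\tfrac12,\qquad R_i\le2R_l,\qquad v_l(j)\le\tfrac14\quad\text{for all }j\in N^-(i).$$
Fix $l$ and sum over all such $i$. By (14), and by (13) applied to $v_l$,
$$\sum_iw_i\le4R_l\sum_i\sum_{j\in N^-(i)}c_{ij}\le64 .$$
Since $\sum_kc_{kl}\le\varphi_l^2$, this group contributes at most $64W$.

The sum of mass times load is thus at most $72W$. The pairs of load greater than $288$ have mass at most $W/4$, so the set $\mathcal P$ of the remaining pairs has mass at least $W/4$.

**Conclusion.** For each $k$, we have $\sum_{l:(k,l)\in\mathcal P}w_l\le288$. Indeed, if $l_0$ minimizes $R_l$ among these $l$, then every term is counted in $Z(k,l_0)$. By Cauchy–Schwarz,
$$\frac W4\le\kappa\sum_{\mathcal P}w_l\varphi_k\varphi_l\le\kappa\Big(\sum_{\mathcal P}w_l\varphi_k^2\Big)^{1/2}\Big(\sum_{\mathcal P}w_l\varphi_l^2\Big)^{1/2}\le\kappa\sqrt{288}\,\|\varphi\|\sqrt{dW}.$$
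So $\sqrt W\le68\kappa\sqrt d\,\|\varphi\|$, and (15) gives $\Xi\le68d\|\varphi\|^2$. ∎

**Lemma 3** (Stein [13], Rota [14]). *Let $T=A/\rho$ and $x\ge0$, and let $x^*=\sup_{u\ge0}T^ux$ entrywise. Then $\|x^*\|^2\le8\|x\|^2$.*

*Proof.* It suffices to treat a connected component with at least one edge. Let $\lambda\le\rho$ be its Perron eigenvalue and $\psi>0$ its unit Perron vector. The Markov matrix $Q_{kl}=A_{kl}\psi_l/(\lambda\psi_k)$ is reversible with stationary law $(\psi_k^2)$. With $f_k=x_k/\psi_k$, we have $(T^ux)_k\le\psi_k(Q^uf)_k$.

Let $(Y_u)$ be the stationary chain. Then $(Q^uf)(Y_u)=\mathbb E[f(Y_0)\mid Y_u,Y_{u+1},\dots]$ is a reverse martingale, and its conditional expectation given $Y_0$ is $(Q^{2u}f)(Y_0)$. Jensen's and Doob's inequalities give
$$\mathbb E\sup_u(Q^{2u}f)(Y_0)^2\le4\,\mathbb Ef(Y_0)^2=4\|x\|^2 .$$
Applying this to $Qf$ bounds the odd powers by the same amount. ∎

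*Proof of Proposition 2.* We show that every set $\mathcal I$ of $r\ge1$ indices satisfies
$$\sum_{a\in\mathcal I}X_a\le C_0(d+r)\|x\|^2 .\tag{16}$$
Applying (16) to $\{a:c_a>y\}$ and integrating over $y\in[0,\mu]$ then gives (4).

Write $u=n-1-a$ and $D_a(j)=\sum_iA_{ij}\|T^a\delta_i\|^2$. The latter is nonincreasing in $a$, and
$$X_a\le2\sum_jD_a(j)\,(T^ux)_j^2 .$$
Let $m=\lceil r/2\rceil$, $z=1-1/(4r)$, $G=(I-zT)^{-1}$ and $D(j)=\sum_iA_{ij}G_{ii}$. Then $\|G\|\le4r$, and $z^k\ge1/2$ for $k\le2r$. Expanding $G=\sum_kz^kT^k$ gives
$$\sum_{a<r}D_a(j)\le2D(j),\qquad D_a(j)\le\frac4rD(j)\quad\text{for }a\ge m-1 .\tag{17}$$
With $B=76d+32r$, Lemma 2 gives
$$\sum_jD(j)\varphi_j^2\le B\|\varphi\|^2\quad\text{whenever }\varphi\ge0\text{ and }zT\varphi\le\varphi .\tag{18}$$
Since $a+u\ge r-1$, every index has $u\ge m-1$ or $a\ge m-1$.

**Indices with $u\ge m-1$.** For each $k<m$ we have $T^ux\le T^kx^*$. Averaging over $k$ gives
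$$T^ux\le\varphi:=\frac4rGx^* .$$
This $\varphi$ satisfies the condition in (18), and $\|\varphi\|^2\le2048\|x\|^2$ by Lemma 3. By monotonicity of $D_a$, (17) and (18), these indices contribute at most
$$2\sum_j\varphi_j^2\sum_{a<r}D_a(j)\le8192\,B\|x\|^2 .$$

**Indices with $a\ge m-1$.** Let $D=\operatorname{diag}(D(j))$. We claim that, for every vector $f$,
$$f^\top Df\le4rB\;f^\top(I-zT)f .\tag{19}$$
The best constant $\lambda>0$ in this inequality is the spectral radius of the nonnegative matrix $GD$. By the Perron–Frobenius theorem, there is a nonzero $\varphi\ge0$ with $\lambda(I-zT)\varphi=D\varphi\ge0$. So (18) applies to $\varphi$, and
$$\frac{\lambda}{4r}\|\varphi\|^2\le\lambda\,\varphi^\top(I-zT)\varphi=\varphi^\top D\varphi\le B\|\varphi\|^2 .$$
This proves (19).

Apply (19) to $f_u=T^u(I+T)x\ge T^ux$. We have $\|f_u\|^2\le4\|x\|^2$. Also $\sum_{u\ge0}f_u^\top(I-T)f_u\le2\|x\|^2$, because $\sum_u y^{2u}(1+y)^2(1-y)\le2$ on $[-1,1]$. Since $I-zT=(1-z)I+z(I-T)$, the sum of $f_u^\top(I-zT)f_u$ over at most $r$ values of $u$ is at most $3\|x\|^2$. By (17), these indices contribute at most
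$$\frac8r\cdot4rB\cdot3\|x\|^2=96B\|x\|^2 .$$
Adding the two contributions proves (16). ∎

## Appendix C. Proof of Theorem 1

**Routes.** A *route* $\omega$ consists of features $f_1,\dots,f_{L-1}$, with $f_0=f_L=1$, and orders $k_1,\dots,k_L\in\{0,\dots,K\}$. It uses the first $k_\ell$ slots of the filter $H_\ell^{f_\ell f_{\ell-1}}$ for each $\ell$. We write $t\in\omega$ if it uses slot $t$. Its weight is
$$\pi(\omega)=F^{1-L}\prod_{\ell=1}^L\frac{|h_{\ell k_\ell}^{f_\ell f_{\ell-1}}|\,\rho^{k_\ell}}{C_H}.$$
By Lemma 1, $\sum_\omega\pi(\omega)\le1$. With later slots placed on the left,
$$\Psi(b)=\Gamma\sum_\omega\pi(\omega)\prod_{t\in\omega}\Big(\frac1\rho\sum_eb_{e,t}E_e\Big)|x| .\tag{20}$$

Let $\mu_t=\sum_{\omega\ni t}\pi(\omega)$. If $t$ is the $r$th slot of a filter in layer $\ell$, then $\mu_t\le\tau_r/n_\ell$, where $\tau_r=\sum_{k\ge r}|h_k|\rho^k/C_H$. Lemma 1 gives $\tau_r\le1$ and $\sum_r\tau_r^2\le\gamma^2$. Hence
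$$\mu_t\le\frac\beta{n_\ell},\qquad\sum_{t\text{ in layer }\ell}\mu_t^2\le\frac{\gamma^2}{n_\ell}.\tag{21}$$

Put $\theta=1-\varepsilon$. For $t\in\omega$, let $a$ and $u$ be the numbers of slots of $\omega$ after and before $t$. Let $J$ be the matrix with columns
$$J_{e,t}=\frac\Gamma\rho\sum_{\omega\ni t}\pi(\omega)\,\theta^a\,T^aE_eT^u|x| .\tag{22}$$
By (20), $J_{e,t}$ is the value of $\partial\Psi/\partial b_{e,t}$ when the variables of earlier slots equal $1$ and those of later slots equal $\theta$. This derivative is multi-affine with nonnegative coefficients, and it involves no variable of slot $t$.

**Linearization.** We claim that
$$|\operatorname{Cov}[\Phi]|\le J\operatorname{Cov}[b]\,J^\top .\tag{23}$$
For $\theta=1$, the partial derivatives of $\Psi$ on the unit cube are at most the columns of $J$. So (3) gives $|\Phi(b')-\Phi(b)|\le J(b'-b)$ for $b\le b'$. The last argument of Appendix A, with $Jb$ in place of $\Psi$, proves (23).

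Under RES we have $\theta=p$. Reveal the link states one at a time, in the order of the slots. The Doob martingale of $\Phi$ has increments $(b_{e,t}-p)\xi_{e,t}$, where $\xi_{e,t}$ is the conditional mean of $\Phi|_{b_{e,t}=1}-\Phi|_{b_{e,t}=0}$ given the earlier variables. By (3), this difference is bounded in absolute value by $\partial\Psi/\partial b_{e,t}$. Averaging replaces the variables of later slots by $p$, and the earlier ones are at most $1$. Thus
$$|\xi_{e,t}|\le J_{e,t}.\tag{24}$$
Since $\operatorname{Cov}[\Phi]=pq\sum_{e,t}\mathbb E[\xi_{e,t}\xi_{e,t}^\top]$, (23) follows.

Entrywise domination implies domination of traces and of spectral norms. With $\|\cdot\|_{\rm F}$ the Frobenius norm, (23) therefore gives
$$\operatorname{var}[\Phi]\le\nu\|J\|_{\rm F}^2,\qquad\|\operatorname{Cov}[\Phi]\|\le\nu\|J\|^2 .\tag{25}$$

**Slot weights.** Split the slots into two classes: those of layers $1$ and $L$, and the rest. For a nonempty class $\mathcal T$, put
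$$\mu_{\mathcal T}=\max_{t\in\mathcal T}\mu_t,\qquad s_{\mathcal T}=\sum_\omega\pi(\omega)\sum_{t\in\omega\cap\mathcal T}\mu_t\theta^{2a}.$$
Exchanging the sums gives $s_{\mathcal T}\le\sum_{t\in\mathcal T}\mu_t^2$. The slots of a route have distinct values of $a$, so also $s_{\mathcal T}\le\mu_{\mathcal T}/\varepsilon$. By (21) and (5),
$$s:=\sum_{\mathcal T}s_{\mathcal T}\le2\eta(\varepsilon),\qquad\sum_{\mathcal T}\min\{\mu_{\mathcal T},s_{\mathcal T}\}\le2\eta(1).\tag{26}$$
For any linear map $\Pi$, Cauchy–Schwarz applied to (22) gives
$$\sum_{e,t}\|\Pi J_{e,t}\|^2\le\frac{\Gamma^2}{\rho^2}\sum_\omega\pi(\omega)\sum_{t\in\omega}\mu_t\theta^{2a}\sum_e\big\|\Pi T^aE_eT^u|x|\big\|^2 .\tag{27}$$

**Adjacency covariance.** Take $\Pi=w^\top$ with $\|w\|=1$. For all vectors $y,y'$,
$$\sum_e(y^\top E_ey')^2\le2\sum_{i\ne j}y_i^2\,(y_j')^2\le2\|y\|^2\|y'\|^2 .$$
So the innermost sum in (27) is at most $2\|x\|^2$. Together with (25) and (26), this proves (7).

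**Laplacian variance.** Take $\Pi=I$. Here $\sum_eE_e^2=2\rho T$, so the innermost sum is at most $2\rho\|x\|^2$. This proves (8).

**Adjacency variance.** Take $\Pi=I$, and consider the part of the sum in (27) that comes from a class $\mathcal T$. Since $\sum_eE_e^2$ is the degree matrix, this part is at most $d\,s_{\mathcal T}\|x\|^2$. With $s\le L\gamma^2/F$, which follows from (21), this gives the elementary bound stated after (9).

Next apply Proposition 2 to each route, with $c_a=\mu_t\theta^{2a}$ for $t\in\omega\cap\mathcal T$ and $c_a=0$ otherwise. It bounds the same part by $C_0(d\mu_{\mathcal T}+s_{\mathcal T})\|x\|^2$. The smaller of the two bounds is at most
$$C_0\big(d\min\{\mu_{\mathcal T},s_{\mathcal T}\}+s_{\mathcal T}\big)\|x\|^2 .$$
Summing over the classes and using (25) and (26) proves (6) with $C=2C_0$. ∎

## Appendix D. Proof of Theorem 2

By scaling, assume $C_H=C_\sigma=1$, and let $\sigma$ be the identity. Then $\Phi$ is multi-affine in $b$. Let $\chi_{e,t}$ be the value of $\partial\Phi/\partial b_{e,t}$ when all variables equal $p$, so that $\mathbb E[(b_{e,t}-p)\Phi]=pq\,\chi_{e,t}$. Bessel's inequality gives
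$$\operatorname{var}[w^\top\Phi]\ge pq\sum_{e,t}(w^\top\chi_{e,t})^2,\qquad\operatorname{var}[\Phi]\ge pq\sum_{e,t}\|\chi_{e,t}\|^2 .\tag{28}$$

**Construction.** Fix $\varepsilon\in\{q,1\}$ and let $k=\lceil\frac14\min\{\gamma^2,1/\varepsilon\}\rceil$. Considering $\gamma\le1$ and $\gamma>1$ separately shows that
$$k\le K,\qquad\tfrac14\min\{\gamma^2,1/\varepsilon\}\le k\beta^2\le\gamma^2,\qquad(k-1)\varepsilon\le\tfrac14 .$$
In $n$ *active* layers, let every filter have $h_0=1-\beta$, $h_k=\beta\rho^{-k}$ and no other nonzero coefficient. Let all other filters be the identity. This network is admissible by Lemma 1.

We consider two designs, in which each active layer has $n_*$ filters:

- Only the first layer is active, so $n=1$ and $n_*=F$.
- For $L\ge3$, exactly $n=\min\{L-2,\lceil1/(4\beta k\varepsilon)\rceil\}$ of the layers $2,\dots,L-1$ are active, so $n_*=F^2$.

In both designs, $(n-1)\beta k\varepsilon\le1/4$.

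Let $\eta_1$ and $\eta_2$ be the two terms of (5), and put $\Theta=nk\beta^2/n_*$. The first design has $\Theta\ge\eta_1/4$. The second has $\Theta\ge\eta_2/12$, because $L-2\ge L/3$. For $L\le2$ we have $\eta_2\le2\eta_1$. Hence one of the designs has
$$\Theta\ge\eta(\varepsilon)/16 .$$
Below we sum (28) over the $nn_*k$ slots that are among the first $k$ of an active filter.

**Depth term.** Take $\varepsilon=q$. In both graphs $\rho$ is an eigenvalue of $S$. Let $x=w$ be a corresponding unit eigenvector. Each active filter lies on $\Gamma/n_*$ feature paths, so
$$w^\top\chi_{e,t}=\frac{\Gamma\beta}{n_*\rho}\,p^{k-1}(1-\beta+\beta p^k)^{n-1}\,w^\top S_ew .$$
We have
$$p^{k-1}(1-\beta+\beta p^k)^{n-1}\ge1-(k-1)q-(n-1)\beta kq\ge\tfrac12 .$$
Also $\sum_ew^\top S_ew=\rho$, so $\sum_e(w^\top S_ew)^2\ge\rho^2/M$. By (28),
$$V_1\ge V_2\ge\frac{pq\,\Theta\,\Gamma^2}{4M}\ge\frac{pq\,\eta(q)\Gamma^2}{64M}.$$
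The complete bipartite graph has $M=\rho^2$, and the Laplacian star has $M<\rho$. This proves both bounds on $V_2$.

**Degree term.** Take the adjacency shift and $\varepsilon=1$, so that $k=1$. Let $x=\delta_j$ for a node $j$ of degree $d$. All terms of $\chi_{e,t}$ are nonnegative. Keeping only the coefficient $h_0$ in the other active layers gives
$$\chi_{e,t}\ge\frac{\Gamma\beta}{n_*\rho}(1-\beta)^{n-1}E_e\delta_j\ge\frac{\Gamma\beta}{2n_*\rho}E_e\delta_j .$$
Since $\sum_e\|E_e\delta_j\|^2=d$, (28) gives $V_1\ge pq\,d\,\eta(1)\Gamma^2/(64\rho^2)$. Averaging this with the depth term completes the proof. ∎

All signals in these adjacency constructions are nonnegative, so the same bounds hold with the ReLU.

**The example of Remark 1.** Take the adjacency shift of the star with $d$ leaves, $\rho=\sqrt d$, $F=1$ and the identity activation. Let every filter have the univariate response
$$h(\lambda)=1-\tfrac14(\lambda/\rho)^2(\lambda/\rho-p)^2 .$$
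Then $0\le h\le1$ on $\Lambda$, and Lemma 1 allows $\rho C_g=2$.

Let $x$ be the unit Perron vector, whose entry at the center is $1/\sqrt2$. The mean filter $h(pA)$ fixes $x$ and every vector of $\ker A$. Let $\Pi$ be the orthogonal projection onto $\ker A$. For the fourth slot $t$ of any layer,
$$\Pi\chi_{e,t}=-\frac{p^3}{4\rho}\,\Pi E_ex,\qquad\sum_e\|\Pi E_ex\|^2=\frac{d-1}2 .$$
Summing over the $L$ layers in (28) gives $\operatorname{var}[\Phi]\ge p^7qL(d-1)/(32\rho^2)$.

## Appendix E. Proof of Theorem 3

We use the following result of Pinelis [16, Thm. 3.4]. Let $(f_j)$ be a martingale in a separable Hilbert space with $f_0=0$. Suppose its increments have norm at most $R$, and the sum of their conditional second moments is at most $V$, almost surely. Then
$$\Pr\Big[\sup_j\|f_j\|\ge r\Big]\le2\exp\Big(-\frac V{R^2}\,g\Big(\frac{rR}V\Big)\Big),\qquad g(y)=(1+y)\ln(1+y)-y .$$
Since $g(y)\ge y^2/(2+2y/3)$, the right side is at most the bound in Theorem 3.

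Apply this to the Doob martingale of Appendix C. By (24), (22) and (21), its increments have norm at most
$$\|J_{e,t}\|\le\frac\Gamma\rho\,\mu_t\|E_e\|\,\|x\|\le R .$$
Their conditional second moments sum to at most $pq\|J\|_{\rm F}^2$. For $w^\top\Phi$, they sum to at most $pq\,\|J^\top|w|\|^2\le pq\|J\|^2$. Appendix C bounds these two quantities by the stated values of $V$. ∎

## References

[1] Z. Gao, E. Isufi, and A. Ribeiro, "Stochastic graph neural networks," *IEEE Trans. Signal Process.*, vol. 69, 2021. arXiv:2006.02684.

[2] Z. Gao and E. Isufi, "Learning stochastic graph neural networks with constrained variance," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2201.12611.

[3] E. Isufi, A. Loukas, A. Simonetto, and G. Leus, "Filtering random graph processes over random time-varying graphs," *IEEE Trans. Signal Process.*, vol. 65, no. 16, 2017.

[4] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

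[5] Z. Gao, E. Isufi, and A. Ribeiro, "Stability of graph convolutional neural networks to stochastic perturbations," arXiv:2106.10526, 2021.

[6] S. Hadou, C. I. Kanatsoulis, and A. Ribeiro, "Space-time graph neural networks with stochastic graph perturbations," arXiv:2210.16270, 2022.

[7] X. Wang, E. Ollila, and S. A. Vorobyov, "Graph convolutional neural networks sensitivity under probabilistic error model," arXiv:2203.07831, 2022.

[8] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, and X. Dong, "On the stability of graph convolutional neural networks: A probabilistic perspective," arXiv:2506.01213, 2025.

[9] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.

[10] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Commun. Math. Phys.*, vol. 74, 1980.

[11] P. L. Combettes and J.-C. Pesquet, "Lipschitz certificates for layered network structures driven by averaged activation operators," arXiv:1903.01014, 2019.

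[12] A. R. Barron and J. M. Klusowski, "Approximation and estimation for high-dimensional deep learning networks," arXiv:1809.03090, 2018.

[13] E. M. Stein, "On the maximal ergodic theorem," *Proc. Natl. Acad. Sci. USA*, vol. 47, 1961.

[14] G.-C. Rota, "An 'Alternierende Verfahren' for general positive operators," *Bull. Amer. Math. Soc.*, vol. 68, 1962.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[16] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.
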